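# Beyond the Pivot Swap: Sharp Limits of Coordinate Swapping in Hadamard Quantization of Gaussian Tiles

Claude

*Autonomous unpublished manuscript*

## Abstract

TAH-Quant compresses a tile of $G$ activations by swapping its largest entry into the first position, applying a Hadamard transform, and quantizing uniformly between the minimum and maximum of the result. We determine how far this range can be reduced if the encoder inspects the tile and makes any $k$ swaps. We consider the Walsh–Hadamard transform and a standard Gaussian tile with at most one outlier of arbitrary size, as $G\to\infty$. For $1\le k=o(G)$, the smallest achievable range is, in probability,

$$2\min\Big\{\sqrt{2\log G},\ 2\sqrt{\log(G/k)}\Big\}+o(1).$$

Thus the single pivot swap is asymptotically as good as any $\sqrt G$ swaps, and a bounded range needs $\Omega(G)$ swaps. Any fixed number $s\le k$ of outliers adds a term that depends only on the outliers. With at most one outlier, we also show that the least number of swaps needed for range $2t$ is

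$$(1+o(1))\,(8/\pi)^{1/4}\,G\,e^{-t^2/4}\,t^{-7/2},$$

provided that $t^2$ and $2\log G-t^2$ both grow faster than $\log\log G$. On outlier-free tiles, a randomized quadratic-time algorithm comes within any fixed factor above one of this count.

## 1 Introduction

Pipeline-parallel training over slow links depends on compressing activations. TAH-Quant [1] does this tile by tile with an asymmetric uniform quantizer, whose step is proportional to the range of the values it receives. To shrink that range, it applies a Hadamard transform to tiles that contain an outlier. Before the transform it makes one data-dependent *pivot swap*, which moves the largest entry to the first position.

This swap is very effective. The first column of the Hadamard matrix is constant, so an entry placed there shifts all outputs equally and is absorbed by the zero-point. One index therefore removes an outlier of any size. The transformed bulk still has peaks of height about $\sqrt{2\log G}$, however, and these now set the step. Further swaps could cancel them while keeping the decoder unchanged: invert the transform, then undo the swaps. We ask *how many swaps are needed to bring the range down to a given level.*

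Counting gives the wrong answer. About $Ge^{-t^2/2}$ outputs exceed $t$, and a union bound over the encoder's choices only shows that roughly this many swaps are needed. Up to logarithmic factors, the truth is the geometric mean of this number and $G$. We prove the following for the Walsh–Hadamard transform and Gaussian tiles with outliers, as $G\to\infty$.

**Contribution 1.** For any fixed number of outliers and any budget $k\ge1$ at least that number, we determine the optimal range up to a bounded additive error. The error vanishes when $k=o(G)$. The law has a phase transition at $k=\sqrt G$ (Theorem 4.2).

**Contribution 2.** For at most one outlier, we determine the number of swaps needed for range $2t$, including its leading constant, when $t^2$ and $2\log G-t^2$ both grow faster than $\log\log G$ (Theorem 4.3). Both lower bounds apply to every rule for choosing swaps, regardless of running time.

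**Contribution 3.** In the same regime, we give an $O(G^2)$-time algorithm for outlier-free tiles whose swap count is within any fixed factor above one of the optimum (Section 3).

## 2 Preliminary and Related Work

**Swaps and range.** Let $G$ be a power of two, and index coordinates by binary vectors under addition modulo two. Put $\chi_r(j)=(-1)^{r\cdot j}$ and $H_{rj}=\chi_r(j)/\sqrt G$, so that $H=H^\top=H^{-1}$. The pivot position is $0$. Let $\mathcal P_k$ be the set of products of at most $k$ transpositions. Each member moves at most $2k$ coordinates, and every permutation that moves at most $k$ coordinates is a member. Write $\operatorname{rng}(w)=\max_r w_r-\min_r w_r$, and define

$$R_k(x)=\min_{P\in\mathcal P_k}\operatorname{rng}(HPx),\qquad K_t(x)=\min\{k:R_k(x)\le 2t\}.$$

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $Z$ is a standard normal variable. The symbols $O_P$ and $o_P$ denote bounds in probability. "With high probability" means with probability tending to one.

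**Hadamard quantization.** QuaRot [2] suppresses outliers by rotation, DuQuant [3] combines rotations with channel permutations, and SignRot [4] adjusts signs to handle massive outliers. Recent theory [5, 6] gives distortion guarantees for randomized Hadamard transforms chosen independently of the input. The analysis in [1] assumes a bound on the gradient error and does not quantify the effect of swapping. Our question concerns the range under an input-dependent choice.

**Peak reduction.** Multicarrier transmitters reduce peaks by selecting among phase patterns [7] or interleavers [8]. Sharif and Hassibi [9] use Spencer's theorem [10] to obtain constant peak-to-mean ratio when all signs may be chosen. Schmidt [11] uses it to complete partially prescribed Boolean functions with flat spectra. Clipping the peaks and transforming the excess back is the idea behind active constellation extension [12] and the algorithm of Lyubarskii and Vershynin [13], and we use it too. Those methods alter values or add redundancy, whereas we may only exchange existing entries. Counting adversarial changes to a random input is in the spirit of Littlewood–Offord resilience [14]. We know of no earlier result that determines $R_k$ or $K_t$.

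**Tools we borrow.** Our weights are stopped versions of the classical Riesz products. Our rounding lemma follows the halving method of Lovász, Spencer and Vesztergombi [15].

## 3 Peak-Guided Swapping

We describe the algorithm for a tile $z$ without outliers. This section gives motivation only, and the proofs are in Appendix A. The *peak vector* of $w=Hz$ at level $t$ is

$$p_r=\operatorname{sign}(w_r)\,(|w_r|-t)_+ .$$

The goal is to change $Hz$ by approximately $-p$.

### 3.1 Candidate Selection

A swap has a large effect when it exchanges a large positive entry with a large negative one. We therefore use entries of modulus at least about $t/2$. We identify them from a slightly resampled copy of the tile, which makes the candidate sets independent of $p$.

### 3.2 Multiplicative Reweighting

Among the candidates, we want positions whose Hadamard columns correlate with the peaks. We visit the peaks in random order, and each peak slightly increases or decreases every candidate's weight. A weight is frozen once it exceeds $1/2$, so that it remains a probability.

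### 3.3 Matching and Thinning

We sample positive and negative candidates using these weights and match them. Each pair is swapped with probability inversely proportional to its gap. All pairs then transfer the same amount in expectation.

> **Algorithm 1** (input $z$, target $t$, accuracy $\varepsilon\in(0,1/2)$).
>
> 1. Set $w=Hz$ and $t'=t-1/\log G$. Let $p$ be the peak vector at level $t'$. Set $a=\frac t2\sqrt{1-\varepsilon}$ and $k_0=\sqrt G\,\|p\|/(4a^2)$.
> 2. Draw $g\sim N(0,I_G)$. Set $w'_r=w_r$ if $\max(|w_r|,|g_r|)\le t'$, and $w'_r=g_r$ otherwise. Put $z'=Hw'$ and $A_\pm=\{j:\pm z'_j\ge a+1\}$.
> 3. Set $\pi_0=\Pr(Z\ge a+1)$, $q_0=k_0/(G\pi_0)$ and $q^\pm(0)=q_0\mathbf 1_{A_\pm}$.
> 4. List the support of $p$ in uniformly random order $r_1,\dots,r_M$, and put $\beta_i=a\,p_{r_i}/\|p\|$. For $i=1,\dots,M$, set
> $$q_j^\pm(i)=q_j^\pm(i-1)\big(1\pm\beta_i\chi_{r_i}(j)\big)$$
> if $q_j^\pm(i-1)\le1/2$. Leave all other weights unchanged.
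> 5. Put each $j$ in $I_\pm$ independently with probability $q^\pm_j(M)$. Trim the larger set to the size of the smaller, and match the two sets arbitrarily.
> 6. Independently swap each matched pair $(j,j')\in I_+\times I_-$ with probability $2a/(z_j-z_{j'})$.
>
> If $p=0$, or if a required probability lies outside $[0,1]$, make no swaps.

### 3.4 Computational Overhead

The algorithm uses two fast transforms and $O(MG)=O(G^2)$ further arithmetic operations. Any $k$ swaps can be described in $O(k\log G)$ bits, and undoing them takes $O(k)$ operations.

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 4.1 (Gaussian bulk with outliers).** The tile is $x=z+u$, where $z\sim N(0,I_G)$ and $u$ has at most $s$ nonzero entries. The integer $s$ is fixed as $G\to\infty$. The positions and sizes of the outliers are arbitrary and may depend on $z$.

Define the range of the best placement of the outliers alone by

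$$\rho(u)=\min_{P}\operatorname{rng}(HPu),$$

where $P$ runs over all permutations. If $s\le1$, then $\rho(u)=0$. Also put

$$t_k=\min\Big\{\sqrt{2\log G},\ 2\sqrt{\log(G/k)}\Big\}.$$

### 4.2 Range Guarantees

**Theorem 4.2.** Under Assumption 4.1, for any sequence $k=k(G)$ with $\max(s,1)\le k\le G$,

$$R_k(x)=\rho(u)+2t_k+O_P(1).$$

If $k=o(G)$, the error term is $o_P(1)$.

**Theorem 4.3.** Suppose Assumption 4.1 holds with $s\le1$, and that $t=t(G)$ satisfies

$$\frac{t^2}{\log\log G}\to\infty,\qquad \frac{2\log G-t^2}{\log\log G}\to\infty. \tag{1}$$

Then

$$K_t(x)=(1+o_P(1))\,k_*,\qquad k_*=(8/\pi)^{1/4}\,G\,e^{-t^2/4}\,t^{-7/2}.$$

If $u=0$ and $\varepsilon\in(0,1/2)$ is fixed, then with high probability Algorithm 1 reaches range at most $2t$ using at most $(1+o(1))k_*/(1-\varepsilon)$ disjoint swaps.

**Corollary 4.4.** Suppose Assumption 4.1 holds with $s\le1$.

1. The pivot swap followed by $H$ gives range $2\sqrt{2\log G}+o_P(1)$. No rule using at most $\sqrt G$ swaps improves on it by more than $o_P(1)$.
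2. Quantize the transformed tile with $2^b$ equally spaced levels between its extremes, using uniform subtractive dither and exact scale and zero-point. For $1\le k=o(G)$, the least mean squared error per entry achievable with $k$ swaps is
$$(1+o_P(1))\,\frac{\min\{2\log G,\ 4\log(G/k)\}}{3(2^b-1)^2}.$$

Proofs are in Appendix A.

**Remark.** These results have three consequences.

First, swaps serve two separate purposes. The first $s$ place the outliers, and up to $\sqrt G$ more achieve nothing asymptotically. With at most one outlier, halving the dithered error of the pivot rule takes $G^{3/4+o(1)}$ swaps.

Second, a large improvement is possible with vanishing metadata per entry. Taking $k=\lfloor G/(\log G\,\log\log G)\rfloor$ costs $o(G)$ bits and replaces $2\log G$ by $4\log\log G$ in Corollary 4.4. A range bounded in probability is achievable exactly when $k=\Omega(G)$.

Third, Theorem 4.3 is far stronger than the counting bound. An interval of length $2t$ has Gaussian measure at most $\Pr(|Z|\le t)$. Conditioning on the smallest output therefore gives

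$$\Pr(R_k(z)\le2t)\le G^{2k+1}\Pr(|Z|\le t)^{G-1}.$$

This excludes only $k$ below about $Ge^{-t^2/2}/(t\log G)$. At $t^2=\log G$, for example, it gives $G^{1/2+o(1)}$ swaps, while the answer is $G^{3/4+o(1)}$.

## 5 Conclusion

We determined the limits of swapping before a Walsh–Hadamard transform for Gaussian tiles with a fixed number of outliers. With at most one outlier, the pivot swap is asymptotically optimal among rules that use up to $\sqrt G$ swaps. Beyond that point the range follows an explicit law.

The results are asymptotic, so they make no numerical prediction for the default tile size $64$ in [1], and we report no experiments. They concern the min–max range, and do not limit quantizers that clip or use nonuniform levels. The leading constant of $K_t$ outside (1), and the corresponding law for non-Gaussian tiles, remain open.

## Appendix A. Missing Proofs

### A.1 Basic estimates

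Write $L=\log G$ and $w=Hz$, which is again standard Gaussian. The letters $c,C$ denote positive constants, with subscripts indicating dependence. Let $\varphi$ be the normal density, and put

$$\mu(t)=\Pr(|Z|>t),\qquad v(t)=\mathbb E(|Z|-t)_+^2 .$$

Substituting $|Z|=t+\xi/t$ gives, for each fixed integer $n\ge0$ and $t\to\infty$,

$$\mathbb E\big[(|Z|-t)^n;\,|Z|>t\big]\sim 2\,n!\,\varphi(t)\,t^{-n-1}. \tag{2}$$

In particular $v(t)\sim2\mu(t)/t^2$ and $k_*\sim G\sqrt{v(t)}/t^2$. If also $Gv(t)\to\infty$, Chebyshev's inequality shows that the peak vector satisfies $\|p\|^2=(1+o_P(1))Gv(t)$.

If $P$ moves only coordinates in $T$, then for every vector $y$,

$$\langle y,z-Pz\rangle\le2\|y_T\|\,\|z_T\|. \tag{3}$$

One swap changes any entry of $HPz$ by at most $4\|z\|_\infty/\sqrt G$. Placing the outliers optimally takes at most $s$ swaps. Hence

$$R_k(x)\le\rho(u)+R_{k-s}(z)+8s\|z\|_\infty/\sqrt G, \tag{4}$$

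and $\|z\|_\infty\le2\sqrt L$ with high probability.

We use Freedman's inequality [16]. If a martingale starting at zero has increments bounded by $B$ and total conditional variance at most $V$, its maximum modulus exceeds $\lambda$ with probability at most $2\exp(-\lambda^2/(2V+2B\lambda/3))$. Thus it is $O(\sqrt{VL}+BL)$ with probability at least $1-G^{-3}$. This includes sums of independent centered variables.

Let $\|y\|_{(i)}$ denote the largest Euclidean norm of $i$ entries of $y$.

**Lemma A.1 (Largest entries).** Let $Y_1,\dots,Y_G$ be possibly dependent random vectors in $\mathbb R$ or $\mathbb R^2$, with $\mathbb Ee^{\langle\lambda,Y_j\rangle}\le e^{\|\lambda\|^2/2}$ for all $\lambda$. For $0<\alpha<1$, there is a random variable $\Lambda$ with $\mathbb E\Lambda\le(1-\alpha)^{-1}$ such that, for all nonempty $T$,

$$\sum_{j\in T}\|Y_j\|^2\le\frac2\alpha\,|T|\log\frac{\Lambda G}{|T|}.$$

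*Proof.* Take $\Lambda=G^{-1}\sum_j e^{\alpha\|Y_j\|^2/2}$. Averaging the hypothesis over $\lambda\sim N(0,\alpha I)$ bounds its mean. Jensen's inequality over $j\in T$ gives the claim. ∎

A sum of fixed vectors with independent symmetric signs satisfies the hypothesis whenever its covariance is at most $I$, because $\cosh\xi\le e^{\xi^2/2}$.

### A.2 The lower bound in Theorem 4.2

**Lemma A.2 (Peaks survive in every coset).** Fix $s$ and $\varepsilon>0$. Let $1\le k=o(G)$ and $t=t_k-\varepsilon$. With high probability, for every $P\in\mathcal P_k$ and every affine subspace $V$ of codimension at most $s$,

$$\max_{r\in V}(HPz)_r>t\qquad\text{and}\qquad\min_{r\in V}(HPz)_r<-t.$$

*Proof.* By symmetry it suffices to treat the maximum. Put $\ell=\log(G/k)$ and $m=Ge^{-t_k^2/2}=\max(1,k^2/G)$. Then $t_k\to\infty$ and $t_k^2/4\le\ell\le t_k^2/2$. By (2),

$$Gv(t)\ge c_\varepsilon\,m\,e^{\varepsilon t_k}\,t_k^{-3}. \tag{5}$$

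It follows that $G\mu(t)/L\to\infty$. Indeed, either $t_k^2\ge L$, so that $e^{\varepsilon t_k}$ exceeds every power of $L$, or $m\ge\sqrt G$.

Let $p_r^+=(w_r-t)_+$, and let $\lambda_V$ equal $p^+$ on $V$ and zero elsewhere. There are at most $(2G)^s$ choices of $V$, each of size at least $2^{-s}G$. Since $\Pr(Z\ge t+1/t)\ge c\mu(t)$, a Chernoff bound and a union bound give, with high probability,

$$\|\lambda_V\|^2\ge c_s\,Gv(t)\quad\text{for every }V. \tag{6}$$

The indicator $\mathbf 1_V$ is an average of $2^s$ signed characters. Hence $H\lambda_V$ is an average of signed translates of $Hp^+$, and $\|H\lambda_V\|_{(2k)}\le\|Hp^+\|_{(2k)}$.

Let $\nu=\mathbb Ep_r^+=O(t\,v(t))$. Symmetrize $p^+-\nu\mathbf 1$ with independent signs, and apply Lemma A.1 conditionally on $p^+$ with $\alpha=1/2$. This gives

$$\mathbb E\|Hp^+\|_{(2k)}\le\nu\sqrt G+C\sqrt{v(t)\,k\ell}.$$

The same lemma gives $\|z\|_{(2k)}=O_P(\sqrt{k\ell})$.

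Suppose $(HPz)_r\le t$ throughout $V$. Then $\langle\lambda_V,HPz\rangle\le t\|\lambda_V\|_1$, whereas $\langle\lambda_V,w\rangle=\|\lambda_V\|^2+t\|\lambda_V\|_1$. Subtracting and using (3),

$$\|\lambda_V\|^2\le2\|Hp^+\|_{(2k)}\|z\|_{(2k)}=Gv(t)\cdot O_P\!\left(t\sqrt{\frac{k\ell}{G}}+\frac{k\ell}{G\sqrt{v(t)}}\right).$$

The right side does not depend on $P$ or $V$. The first term in parentheses is at most $2\ell\sqrt{k/G}\to0$. By (5) and $k\le\sqrt{Gm}$, the second is $O(t_k^{7/2}e^{-\varepsilon t_k/2})\to0$. This contradicts (6). ∎

### A.3 The upper bound in Theorem 4.2

We first find a convex combination of permutations that removes the peaks exactly. We then round it to one permutation.

Spencer's theorem [10, 15] states that any $N$ vectors in $[-1,1]^n$ have a signed sum of sup-norm at most $C\sqrt{N\log(2n/N)}$ if $N\le n$, and at most $C\sqrt n$ if $N\ge n$. Both bounds are at most $C'n^{1/6}N^{1/3}$.

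**Lemma A.3 (Selection).** Consider finitely many lists, each with $2^D$ options. Each option $\omega$ has a vector $c_\omega\in\mathbb R^n$ and a size $\kappa_\omega\in\{0\}\cup[1,\infty)$, with $\|c_\omega\|_\infty\le\kappa_\omega$. Let $W=2^{-D}\sum_\omega\kappa_\omega^4$. One can choose an option from each list so that

$$\sum_{\text{chosen}}\kappa_\omega^4\le W,\qquad\Big\|\sum_{\text{chosen}}c_\omega-2^{-D}\sum_\omega c_\omega\Big\|_\infty\le Cn^{1/6}W^{1/3}.$$

*Proof.* Suppose the lists currently have length $2^d$ and $\sum\kappa_\omega^4\le2^dW$. Pair the options within each list.

For $i\ge0$, at most $2^dW16^{-i}$ pairs have their larger size in $[2^i,2^{i+1})$. Their difference vectors have sup-norm at most $2^{i+2}$. Pairs with both sizes zero have difference zero. Apply Spencer's theorem to each class. This splits the options into two halves, each containing one option of every pair, whose sums differ in sup-norm by at most

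$$C\sum_{i\ge0}2^i\,n^{1/6}\big(2^dW16^{-i}\big)^{1/3}\le C'n^{1/6}(2^dW)^{1/3}.$$

Keep the half with the smaller $\sum\kappa_\omega^4$. The invariant now holds for $d-1$, and the sum of the list averages has moved by at most $C'2^{-2d/3}n^{1/6}W^{1/3}$. Summing over $d=D,\dots,1$ proves the lemma. ∎

**Lemma A.4 (Rounding).** Let $z\in\mathbb R^G$ satisfy $\sum_jz_j^8\le106\,G$. Let $y$ lie in the convex hull of the permutations of $z$, and let $0<\tau\le1$. Some permutation $P$ moves at most $C\tau G$ coordinates and satisfies

$$\big\|H\big(Pz-(1-\tau)z-\tau y\big)\big\|_\infty\le C\tau^{1/3}.$$

*Proof.* Up to an arbitrarily small error, $(1-\tau)z+\tau y$ is the average of $z\circ\pi_h$ over $2^D$ permutations $\pi_h$, of which at most a fraction $\tau$ differ from the identity. Give position $j$ the options $i=\pi_h(j)$, for $h=1,\dots,2^D$.

The vector of option $(j,i)$ has two groups of entries:

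- For each row $r$, the entry $\chi_r(j)(z_i-z_j)$.
- For each open interval $J$ between consecutive distinct values of $z$, the entry $\omega_J(\mathbf 1\{z_i<\xi\}-\mathbf 1\{z_j<\xi\})$. Here $\xi$ is any point of $J$, and $\omega_J=\sup_{\xi\in J}(1+\xi^2)$.

Its size is $0$ if $i=j$, and $1+z_i^2+z_j^2$ otherwise. This bounds every entry, because an entry of the second kind vanishes unless $J$ lies between $z_i$ and $z_j$. We have $n\le2G$ and $W\le C\tau G$. Each entry of the second kind sums to zero over all options, since every $\pi_h$ is a permutation.

Lemma A.3 selects values $z^*_j=z_{i(j)}$ with error at most $E=C\tau^{1/3}\sqrt G$. The set $T=\{j:i(j)\ne j\}$ has size at most $W$. The first group of entries gives

$$\|H(z^*-(1-\tau)z-\tau y)\|_\infty\le E/\sqrt G.$$

By the second group, the numbers of entries below $\xi$ in $z^*_T$ and in $z_T$ differ by at most $E/(1+\xi^2)$, for almost every $\xi$.

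Match these two lists in increasing order. The total distance between matched values equals the integral of the absolute difference of the counts. We thus obtain a permutation $P$ that moves only coordinates in $T$ and has $\|Pz-z^*\|_1\le\pi E$. Consequently $\|H(Pz-z^*)\|_\infty\le\pi E/\sqrt G$. ∎

**Lemma A.5 (Flattening).** For every $\delta>0$ there is $C_\delta$ such that, for $t\ge C_\delta$ and large $G$, the following holds with probability at least $1-\delta$. Some permutation $P$ moves at most $C_\delta G\sqrt{v(t)}$ coordinates and satisfies

$$\|HPz\|_\infty\le t+C_\delta\,v(t)^{1/6}.$$

*Proof.* Let $p$ be the peak vector at level $t$, with $p_0$ replaced by zero. Then $Hp$ has sum zero. Markov's inequality bounds $\|p\|^2$ by $C_\delta Gv(t)$. Given the moduli $|w_r|$, the signs of $p$ are independent and symmetric, so Lemma A.1 applies. With probability at least $1-\delta/2$, we obtain, for every nonempty $T$,

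$$\sum_{j\in T}|(Hp)_j|\le C_\delta\sqrt{v(t)}\;|T|\sqrt{\log(eG/|T|)}. \tag{7}$$

Let $\bar z$ be the mean of $z$, and let $S_i$ be the sum of the $i$ largest entries of $z-\bar z\mathbf 1$. We claim that, with high probability,

$$S_i\ge c\,i\sqrt{\log(eG/i)}\qquad\text{for all }1\le i\le G/2, \tag{8}$$

and likewise for $-z$.

For $i\le G/100$, choose $\xi_i$ with $\Pr(Z>\xi_i)=\sqrt{i/G}$. Then $\xi_i\ge c\sqrt{\log(eG/i)}$. The expected number of entries above $\xi_i$ is $\sqrt{iG}\ge\max(10i,\sqrt G)$. By a Chernoff bound, at least $i$ entries exceed $\xi_i$, simultaneously for all these $i$. Since $\bar z=o_P(1)$, this proves (8) for $i\le G/100$. The remaining cases follow because $S_i$ is concave in $i$ and $S_G=0$.

Take $\tau=C'_\delta\sqrt{v(t)}$ with $C'_\delta$ sufficiently large. Then $\tau\le1$ for large $t$. Put

$$y=\bar z\mathbf 1-\frac{1-\tau}{\tau}Hp.$$

The vectors $y$ and $z$ have equal sums. By (7) and (8), the $i$ largest entries of $y$ sum to at most those of $z$, for every $i$. For $i>G/2$, this follows by taking complements and using (8) for $-z$. Rado's theorem [17] states that these conditions place $y$ in the convex hull of the permutations of $z$.

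Entry $0$ of $H((1-\tau)z+\tau y)$ is $w_0$. Every other entry equals $(1-\tau)(w_r-p_r)$ and so lies in $[-t,t]$. For large $t$ and $G$, the events $|w_0|\le t$ and $\sum_jz_j^8\le106\,G$ both hold with probability at least $1-\delta/4$. Lemma A.4 completes the proof. ∎

**Proof of Theorem 4.2.** For the upper bound, use (4). If $k\le\sqrt G$, then $R_{k-s}(z)\le2\|w\|_\infty\le2\sqrt{2L}$ with high probability.

If $k>\sqrt G$, apply Lemma A.5 with $t=\max(t_k,C''_\delta)$ for a large constant $C''_\delta$. By (2), the number of moved coordinates is at most

$$CC_\delta\,Ge^{-t^2/4}t^{-3/2}\le k/2\le k-s.$$

The resulting range is $2t_k+O_\delta(1)$. It is $2t_k+o(1)$ when $k=o(G)$.

For the lower bound, fix $P\in\mathcal P_k$. The vector $HPu$ is constant on each coset of the subspace orthogonal to the support of $Pu$. This subspace has codimension at most $s$. Let $V_+$ and $V_-$ be cosets on which $HPu$ is largest and smallest. Then

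$$\operatorname{rng}(HPx)\ge\rho(u)+\max_{V_+}HPz-\min_{V_-}HPz.$$

If $k=o(G)$, Lemma A.2 gives the result. If $k/G$ is bounded away from zero, then $t_k=O(1)$. By Cauchy–Schwarz, the average of $HPz$ on either coset then has modulus at most $2^{s/2}\|z\|/\sqrt G=O_P(1)$, which suffices. General sequences reduce to these two cases by passing to subsequences. ∎

### A.4 The lower bound in Theorem 4.3

Assume (1) from now on. Call a quantity *negligible* if it is $O(L^{-C})$ for every fixed $C$. Both $1/(Gv(t))$ and $e^{-ct^2}$ are negligible, for every fixed $c>0$. Also $\log(G/k_*)\sim t^2/4$.

Fix $\varepsilon\in(0,1)$ and let $k=\lfloor(1-\varepsilon)k_*\rfloor$. Let $p$ be the peak vector at level $t$, and put $\sigma=\|p\|/\sqrt G$ and $y=Hp/\sigma$. Then

$$\sigma G=(1+o_P(1))\,k_*t^2.$$

Given the moduli $|w_r|$, each pair $(z_j,y_j)$ is a sum of fixed vectors with independent symmetric signs. Its covariance has diagonal entries $\|w\|^2/G$ and $1$. By (2), its off-diagonal entry is

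$$\frac{\langle w,p\rangle}{\sigma G}=O_P\big(t^2\sqrt{v(t)}\big)=o_P(1).$$

The covariance is therefore $I+o_P(1)$. Apply Lemma A.1 with $\alpha$ arbitrarily close to one. Together with (3), it gives

$$\max_{P\in\mathcal P_k}\langle y,z-Pz\rangle\le\max_{|T|=2k}\sum_{j\in T}(z_j^2+y_j^2)\le(1+o_P(1))\,kt^2. \tag{9}$$

It also gives $\|y\|_\infty=O_P(\sqrt L)$.

Suppose that $\operatorname{rng}(HPx)\le2t$ for some $P\in\mathcal P_k$. Write $HPx=h+\gamma\mathbf 1$ with $\|h\|_\infty\le t$ and $\gamma\in\mathbb R$. Then

$$Pz=Hh+\zeta,\qquad\zeta=\gamma H\mathbf 1-Pu.$$

The vector $\zeta$ has at most two nonzero entries. Since $\zeta=Pz-Hh$, each has modulus at most $\|z\|_\infty+t\sqrt G$. Now

$$\sigma\langle y,z\rangle=\|p\|^2+t\|p\|_1,\qquad\sigma\langle y,Hh\rangle=\langle p,h\rangle\le t\|p\|_1.$$

Subtracting, dividing by $\sigma$, and using (9),

$$\sigma G\le\langle y,z-Pz\rangle+\langle y,\zeta\rangle\le(1+o_P(1))\,kt^2+O_P\big(t\sqrt{GL}\big).$$

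The last term is $o_P(\sigma G)$, because $1/(Gv(t))$ is negligible. The inequality therefore fails with high probability, and $K_t(x)>(1-\varepsilon)k_*$. ∎

### A.5 The upper bound in Theorem 4.3

Use the notation of Algorithm 1, with $\varepsilon$ fixed. Since $t/L\to0$, we have $v(t')\sim v(t)$.

**Independence of the candidates.** Given $p_r\ne0$, the variable $w'_r=g_r$ is standard normal. Given $p_r=0$, it is obtained from $g_r$ by replacing the part in $[-t',t']$ with an independent copy of that part, so it is again standard normal. Hence $z'$ is standard Gaussian and independent of $p$.

The entries of $w-w'$ are independent and symmetric, with second moment $O(t^2\mu(t))$. Conditioning on their moduli and applying Lemma A.1 gives

$$\|z-z'\|_\infty=O_P\big(t\sqrt{L\mu(t)}\big)=o_P(1).$$

Thus, with high probability,

$$\pm z_j\ge a\quad\text{for all }j\in A_\pm. \tag{10}$$

**Conditioning.** Condition on $M$ and on the list $|p_{r_1}|,\dots,|p_{r_M}|$. The rows $r_i$ remain a uniform sample without replacement. The signs of the $\beta_i$ remain independent and symmetric, and $A_\pm$ are independent of the rows and signs.

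With high probability, the conditioned values satisfy $M\le G/2$, $\|p\|_\infty\le2\sqrt L$ and $\|p\|^2\sim Gv(t)$. Fix such values and put $\beta_*=\max_i|\beta_i|$. Then

$$k_0\sim\frac{k_*}{1-\varepsilon},\qquad\sum_i\beta_i^2=a^2,\qquad\log q_0=-\frac{t^2}4+\frac{a^2}2+o(t^2). \tag{11}$$

The quantities $\beta_*$, $q_0$, $1/k_0$ and $k_0/G$ are negligible. In particular, all weights stay in $[0,1]$.

**Lemma A.6 (Spectrum of the weights).** There is a negligible $\eta$ such that, with high probability, for both signs and all $r$,

$$\langle\chi_r,q^\pm(M)\rangle=k_0\mathbf 1\{r=0\}\pm\frac{\sqrt G}{4a}\,p_r+O(\eta\sqrt G).$$

*Proof.* We treat $q=q^+$. The other case is the same with $\beta_i$ replaced by $-\beta_i$.

*Step 1: little mass is frozen.* Let $F$ be the total of the final weights that exceed $1/2$. Frozen mass only increases, so $F$ bounds it at all times. Also $F\le2\sum_jq_j(M)^{1+\varepsilon}$. Taylor's theorem gives

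$$\frac{(1+\beta_i)^{1+\varepsilon}+(1-\beta_i)^{1+\varepsilon}}2\le1+\frac{\varepsilon(1+\varepsilon)\beta_i^2}{2(1-\beta_*)}.$$

Average over the signs one at a time, and then over $A_+$. By (11), for large $G$,

$$\mathbb EF\le2k_0\,q_0^{\varepsilon}\exp\Big((1+o(1))\frac{\varepsilon(1+\varepsilon)a^2}{2}\Big)\le k_0\,e^{-\varepsilon^2t^2/8}.$$

The last step uses $(1+\varepsilon/2)(1-\varepsilon)=1-\varepsilon/2-\varepsilon^2/2$. Hence $F\le k_0e^{-\varepsilon^2t^2/16}$ with high probability.

*Step 2: a martingale decomposition.* Let $\tilde q(i)$ be $q(i)$ with its frozen entries replaced by zero. Define

$$f_r(i)=\langle\chi_r,q(i)\rangle-k_0\mathbf 1\{r=0\},$$

and define $\tilde f_r(i)$ in the same way from $\tilde q(i)$. Then $|f_r(i)-\tilde f_r(i)|\le F$. Since $\chi_r\chi_{r_i}=\chi_{r+r_i}$, the update rule gives

$$f_r(i)=f_r(0)+k_0\sum_{h\le i}\beta_h\mathbf 1\{r_h=r\}+N_r(i),\qquad N_r(i)=\sum_{h\le i}\beta_h\tilde f_{r+r_h}(h-1). \tag{12}$$

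Each $N_r$ is a martingale, because the sign of $\beta_h$ is symmetric given $r_h$ and the past. Each $f_r(0)$ is a sum of independent centered terms bounded by one, with total variance at most $k_0$. Thus $\max_r|f_r(0)|=O(\sqrt{k_0L})$ with high probability.

*Step 3: bounding the martingales.* Define the negligible quantity

$$\theta=\sqrt{\beta_*}+k_0^{-1/4}+e^{-\varepsilon^2t^2/32}.$$

Stop at the first time $i\ge0$ at which $\max_r|\tilde f_r(i)|>\theta k_0$. Before that time, $\|\tilde q\|^2\le\|\tilde q\|_1\le2k_0$. Parseval's identity then gives

$$\sum_r\tilde f_r^2=G\,\Big\|\tilde q-\frac{k_0}{G}\mathbf 1\Big\|^2\le3Gk_0.$$

The next row is uniform among at least $G/2$ unused rows. So increment $h$ of the stopped martingale has conditional variance at most $6k_0\beta_h^2$, and modulus at most $\beta_*\theta k_0$. By Freedman's inequality and a union bound, with high probability,

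$$|N_r(i)|=O\big(a\sqrt{k_0L}+\beta_*\theta k_0L\big) \tag{13}$$

for every $r$, up to and including the stopping time.

The middle term of (12) has at most one nonzero summand. Throughout the same period, therefore,

$$|\tilde f_r(i)|\le O\big(a\sqrt{k_0L}+\beta_*\theta k_0L\big)+\beta_*k_0+F=o(\theta k_0).$$

Hence the process never stops, and (13) holds at time $M$.

At time $M$, the middle term of (12) equals $\sqrt G\,p_r/(4a)$. Since $\beta_*k_0\le\sqrt{GL}$, the remaining terms divided by $\sqrt G$ are

$$O\big(a\sqrt{k_0L/G}+\theta L^{3/2}\big),$$

which is negligible. ∎

**Completion of the proof.** With high probability, $p_0=0$. Lemma A.6 at $r=0$ then shows that each weight vector has total mass $k_0+O(\eta\sqrt G)$. This is $(1+o(1))k_0$, since $k_0\ge\sqrt G\|p\|/t^2$.

Sampling $I_\pm$ changes every character sum by $O(\sqrt{k_0L})$ with high probability. Enlarge $\eta$ to include the negligible quantity $\sqrt{k_0L/G}$. Trimming then removes $O(\eta\sqrt G)$ elements, so afterwards

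$$|I_+|=|I_-|=(1+o(1))k_0,\qquad\Big\|H(\mathbf 1_{I_+}-\mathbf 1_{I_-})-\frac{p}{2a}\Big\|_\infty=O(\eta).$$

The sets $I_+$ and $I_-$ are disjoint. By (10), the probabilities in line 6 are valid. Averaging over those coins alone gives

$$\mathbb E[Pz-z]=-2a(\mathbf 1_{I_+}-\mathbf 1_{I_-}).$$

Each pair contributes at most $4\|z\|_\infty/\sqrt G=O(\sqrt{L/G})$ to any output. By Freedman's inequality, with high probability all outputs lie within $O(L\sqrt{k_0/G})$ of their means. Consequently

$$\|H(Pz-z)+p\|_\infty=O\big(a\eta+L\sqrt{k_0/G}\big)=o(1/L).$$

Since $\|w-p\|_\infty\le t-1/L$, we obtain $\|HPz\|_\infty\le t-1/(2L)$. The algorithm uses at most $(1+o(1))k_*/(1-\varepsilon)$ swaps, which proves its guarantee.

If there is an outlier, (4) adds one swap and $O(\sqrt{L/G})$ to the range, which is within the slack. As $\varepsilon$ was arbitrary, this and Section A.4 prove Theorem 4.3. ∎

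### A.6 Proof of Corollary 4.4

If the pivot is the outlier position, the swap makes $HPu$ constant. Otherwise $\|u\|_\infty\le2\|z\|_\infty$, so $\|HPu\|_\infty=o_P(1)$. In both cases, the swap changes $Hz$ by $o_P(1)$ in sup-norm. The range is therefore at most $2\sqrt{2L}+o_P(1)$. Theorem 4.2 with $k=\lfloor\sqrt G\rfloor$ gives the matching lower bound for all rules with at most $\sqrt G$ swaps.

With range $R$, the quantizer has step $\Delta=R/(2^b-1)$. Uniform subtractive dither makes each error uniform on $[-\Delta/2,\Delta/2]$, so its mean square is $\Delta^2/12$. The inverse transform and the inverse swaps preserve squared error. Substituting Theorem 4.2 proves the second claim. ∎
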